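\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Div}{div}

\begin{document}
\title{Time to convexity of mutual information\\ along the heat flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the dimension $n$ delays the convexity of mutual information along the heat flow from sub-Gaussian initial distributions.
If the variance proxy is $\sigma^2$, then mutual information is convex after time $C\sigma^2n^{1/4}$, and the exponent $1/4$ is optimal.
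The same question has a sharp answer at each fixed order $k$.
Up to constants depending on $k$, and for large $n$, the worst-case time until the $k$-th derivative takes its Gaussian sign is $\sigma^2n^{(k-1)/(2k)}$ for mutual information ($k\ge2$), and $\sigma^2n^{(k-1)/(2k+2)}$ for entropy ($k\ge3$).
The upper bounds come from a dimension-free estimate of the $k$-th derivative, valid whenever the initial distribution has a finite moment of order $k+1$.
The lower bounds are attained by mixtures of centered Gaussians.
\end{abstract}

\section{Introduction}

The heat flow adds a growing amount of Gaussian noise to a random vector.
It models a communication channel whose quality deteriorates with time, and it is the forward process of diffusion models.
When the initial distribution is Gaussian, the time derivatives of entropy alternate in sign, and so do those of mutual information.
Since noise makes any distribution look more Gaussian, one may ask which of these signs persist for other initial distributions, and how much noise is needed to restore the rest.

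For entropy, the first two signs always persist~\cite{Sta59,Cos85}.
The third and fourth persist in one dimension~\cite{CG15}, and the third persists for log-concave distributions~\cite{Tos15}.
The Gaussian completely monotone conjecture~\cite{McK66,CG15} asserted that all of them do.
It was disproved by Gu and Sellke~\cite{GS26}; see also~\cite{ZFGW26a,ZFGW26b}.
These counterexamples leave open how long a wrong sign can survive.

For mutual information, the second sign can already be wrong.
Wibisono and Jog~\cite{WJ18} exhibited nonconvexity at small time.
They also proved convexity at all times for log-concave initial distributions, and after a finite time for distributions that are bounded or have finite fourth moment and Fisher information.
Related results are known for other flows~\cite{WJOU18,ZFGW25} and other measures of dependence~\cite{KO24}.
For a distribution on $\R^n$ with identity covariance, both of the waiting times in~\cite{WJ18} are at least $n$.
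Wibisono and Jog asked whether dimension helps or hinders convexity.
They also proposed the sub-Gaussian class as a candidate for eventual log-concavity, which would imply eventual convexity.
That route is closed, since Brigati and Pedrotti~\cite{BP24} found distributions with arbitrarily light tails that never become log-concave.

In this paper we find the effect of dimension in the sub-Gaussian class.
For variance proxy $1$, the worst-case time to convexity is of order $n^{1/4}$.
More generally, for fixed $k$ and large $n$, the last time at which the $k$-th derivative can have the wrong sign is of order
$$n^{\frac{k-1}{2k}}~\text{ for mutual information } (k\ge2),
\qquad
n^{\frac{k-1}{2k+2}}~\text{ for entropy } (k\ge3).$$
The second exponent tells us how much noise restores each inequality in the completely monotone conjecture.
We do not assume a density, independent coordinates, or an isoperimetric inequality.

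The main step is a bound on the $k$-th derivative in terms of two moments of the conditional mean, with a constant that does not depend on dimension.
It also shows that a finite third moment suffices for eventual convexity.
The closest estimates we know are those of Gao and Jiao~\cite{GJ26}.
For arbitrary distributions, they show that the conditional covariance of the noise has mean squared norm of worst-case order $n^{3/2}$, and that the score is regular over relative changes of order $n^{-1/2}$ in the noise level.
Those bounds do not improve as time grows, so they do not give eventual convexity.
For sub-Gaussian distributions at time $1\ll t\ll\sqrt n$, our estimate in effect replaces the dimension $n$ by $n/t^2$.
Expansions at low signal-to-noise ratio~\cite{PV04,GWSV11} describe a fixed distribution as $t\to\infty$, whereas we need bounds that hold uniformly over a class.

The matching counterexamples come from coding.
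It is well known that the mutual information of a good code has a corner at the decoding threshold~\cite{MGS10,RP19}.
We place the message in the covariance of a centered Gaussian.
This keeps the distribution sub-Gaussian while letting the corner occur late.

\section{Background and problem setup}

\subsection{The heat flow}

Let $X_0$ be a random vector in $\R^n$ with finite second moment, and let $Z\sim\N(0,I_n)$ be independent of it.
The heat flow from $X_0$ is
$$X_t=X_0+\sqrt t\,Z,\qquad t>0.$$
Its density $\rho_t$ solves $\partial_t\rho_t=\frac12\Delta\rho_t$.
We write $M_p=\E\|X_0-\E X_0\|^p$ for the centered moments.
The symbols $c_k$ and $C_k$ denote positive constants that depend only on $k$ and may change from line to line.

\subsection{Entropy and mutual information}

Let $H(t)=-\int\rho_t\log\rho_t$ be the entropy of $X_t$, and let $I(t)=I(X_0;X_t)$ be the mutual information.
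They are related by
\begin{equation}\label{Eq:HI}
H(t)=I(t)+\frac n2\log(2\pi et).
\end{equation}

\begin{lemma}\label{Lem:Smooth}
The functions $H$ and $I$ are infinitely differentiable on $(0,\infty)$.
\end{lemma}

The first derivative is given by the I-MMSE relation~\cite{GSV05}:
\begin{equation}\label{Eq:IMMSE}
I'(t)=-\frac1{2t^2}\,\E\|X_0-\E[X_0\,|\,X_t]\|^2,
\end{equation}
and $I(t)\to0$ as $t\to\infty$.

\begin{example}\label{Ex:Gauss}
If $X_0\sim\N(0,I_n)$, then $I(t)=\frac n2\log(1+\frac1t)$, and for $k\ge1$,
$$(-1)^kI^{(k)}(t)=\frac{n(k-1)!}2\Big(\frac1{t^k}-\frac1{(t+1)^k}\Big),
\qquad
(-1)^{k-1}H^{(k)}(t)=\frac{n(k-1)!}{2(t+1)^k}.$$
\end{example}

Accordingly, we say that $I^{(k)}(t)$ has the {\em Gaussian sign} if $(-1)^kI^{(k)}(t)\ge0$, and that $H^{(k)}(t)$ has it if $(-1)^{k-1}H^{(k)}(t)\ge0$.

\subsection{Sub-Gaussian distributions and the time to convexity}

We say $X_0$ is {\em $\sigma^2$-sub-Gaussian} if
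$$\E\, e^{\langle\lambda,X_0-\E X_0\rangle}\le e^{\sigma^2\|\lambda\|^2/2}\qquad\forall\,\lambda\in\R^n.$$
This implies $M_2\le n\sigma^2$.
Define the worst-case times
\begin{align*}
T_k^I(n)&=\sup\{t>0: (-1)^kI^{(k)}(t)<0\text{ for some $1$-sub-Gaussian $X_0$ in $\R^n$}\},\\
T_k^H(n)&=\sup\{t>0: (-1)^{k-1}H^{(k)}(t)<0\text{ for some $1$-sub-Gaussian $X_0$ in $\R^n$}\},
\end{align*}
with $\sup\emptyset=0$.
Thus $T_2^I(n)$ is the worst-case time to convexity.
Replacing $X_0$ by $\sigma X_0$ turns $I(t)$ into $I(t/\sigma^2)$, so for variance proxy $\sigma^2$ these times are multiplied by $\sigma^2$.
The classical results give $T_1^I=T_1^H=T_2^H=0$.

\section{Convexity of mutual information}

Our main result gives the order of growth of all the remaining times.

\begin{theorem}\label{Thm:Main}
For each integer $k\ge2$,
$$c_k\,n^{\frac{k-1}{2k}}\;\le\;T_k^I(n)\;\le\;C_k\,n^{\frac{k-1}{2k}},$$
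and for each integer $k\ge3$,
$$c_k\,n^{\frac{k-1}{2k+2}}\;\le\;T_k^H(n)\;\le\;C_k\,n^{\frac{k-1}{2k+2}}.$$
The upper bounds hold for all $n\ge1$.
The lower bounds hold for $n\ge n_k$, where $n_k$ depends only on $k$.
\end{theorem}

In particular, if $X_0$ is $\sigma^2$-sub-Gaussian, then $t\mapsto I(X_0;X_t)$ is convex for $t\ge C\sigma^2n^{1/4}$, where $C$ is a universal constant.
This section develops the upper bounds, and \S\ref{Sec:NonConv} the lower bounds.
All proofs are in the Appendix.

\subsection{A dimension-free estimate for every derivative}

At large time, mutual information is close to $M_2/(2t)$, whose derivatives all have the Gaussian sign.
The first derivative of the difference is $\E[G_t^2]/(2t)$ by~\eqref{Eq:IMMSE}, where
$$G_t=\frac{\|\E[X_0\,|\,X_t]-\E X_0\|}{\sqrt t}.$$
The usual formulas for higher derivatives involve conditional cumulants, which can be very large near a decoding threshold.
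Nevertheless, the conditional mean at an earlier time controls all these derivatives.

\begin{theorem}\label{Thm:Key}
Let $k\ge1$ and assume $M_{k+1}<\infty$.
Then in every dimension and for all $t>0$,
$$\Big|(-1)^kI^{(k)}(t)-\frac{k!\,M_2}{2t^{k+1}}\Big|\le\frac{C_k}{t^k}\,\E\big[G_{t/2}^2+G_{t/2}^{k+1}\big].$$
\end{theorem}

The proof writes each time derivative as a gradient followed by a divergence.
A short run of the flow absorbs a divergence at constant cost, and a gradient at the cost of one factor of $1+G$.
Both steps are weighted versions of standard gradient bounds for the Ornstein--Uhlenbeck semigroup~\cite{BGL14}.
The conclusion is similar in spirit to Salez's dimension-free bounds on the cutoff window~\cite{Sal25}.

\subsection{Eventual convexity when the third moment is finite}

\begin{corollary}\label{Cor:Moment}
Let $k\ge2$ and assume $0<M_{k+1}<\infty$.
Then $(-1)^kI^{(k)}(t)>0$ for all $t\ge C_k(M_{k+1}/M_2)^{2/(k-1)}$.
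In particular, mutual information is convex for $t\ge C(M_3/M_2)^2$.
\end{corollary}

If the support of $X_0$ has diameter $d$, then $(M_3/M_2)^2\le d^2$.
If $X_0$ has Fisher information $J(X_0)$, then the Cauchy--Schwarz and Cram\'er--Rao inequalities give $(M_3/M_2)^2\le M_4/M_2\le J(X_0)M_4/n^2$.
So up to a universal constant, Corollary~\ref{Cor:Moment} contains both~\cite[Theorems~2 and~3]{WJ18}.

\subsection{Eventual convexity when the initial distribution is sub-Gaussian}

In the sub-Gaussian case, the conditional mean is much smaller than $X_0$ itself at large time.
Theorem~\ref{Thm:Key} then yields the following.

\begin{theorem}\label{Thm:SubG}
Let $k\ge2$.
If $X_0$ is $\sigma^2$-sub-Gaussian in $\R^n$, then for all $t\ge32\sigma^2$,
$$\Big|(-1)^kI^{(k)}(t)-\frac{k!\,M_2}{2t^{k+1}}\Big|\le C_k\,\frac{\sigma^2M_2}{t^{k+2}}\bigg(1+\Big(\frac{\sigma^2\sqrt n}t\Big)^{k-1}\bigg).$$
\end{theorem}

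The error is proportional to $M_2$, as is the main term.
This matters because $M_2$ may be far smaller than $n\sigma^2$.

\section{Nonconvexity of mutual information}
\label{Sec:NonConv}

\subsection{Mixture of Gaussians on coordinate subspaces}
\label{Sec:Mixt}

Fix a codebook $b_1,\dots,b_N\in\{0,1\}^n$, with repetitions allowed.
Let $W$ be uniform on $\{1,\dots,N\}$, and given $W$ let $X_0\sim\N(0,\mathrm{diag}(b_W))$.
Thus
\begin{equation}\label{Eq:Mixt}
X_0\sim\frac1N\sum_{j=1}^N\N(0,\mathrm{diag}(b_j)).
\end{equation}
Every component is centered with covariance at most $I_n$, so $X_0$ is $1$-sub-Gaussian for every codebook.
By the chain rule,
\begin{equation}\label{Eq:Chain}
I(t)=F(t)+\frac{\alpha n}2\log\Big(1+\frac1t\Big),\qquad F(t)=I(W;X_t),
\end{equation}
where $\alpha\in[0,1]$ is the fraction of ones in the codebook.

The message $W$ is sent through $n$ uses of the channel that maps a bit $b$ to $\N(0,t+b)$.
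Let $\kappa(t)$ be the mutual information of one use with a uniform input bit.
This is a noncoherent fading channel, and as is familiar for such channels~\cite{MG02}, $\kappa$ is quadratic in the signal-to-noise ratio $1/t$ when $t$ is large.
Let $\bar F(t)$ be the average of $F(t)$ over all $2^{nN}$ codebooks.
The next lemma is a form of Shannon's random coding bound~\cite{Sha57}, with an error on the scale of the channel dispersion~\cite{PPV10}.

\begin{lemma}\label{Lem:Code}
For all $n,N\ge1$ and $t>0$,
$$0\le\min\{\log N,\,n\kappa(t)\}-\bar F(t)\le\frac{2\sqrt n}t+\log2.$$
Furthermore, $t^3\kappa'(t)\to-\frac18$ as $t\to\infty$.
\end{lemma}

\subsection{Wrong signs at late times}

If we choose $\log N\approx n\kappa(T)$, then the minimum in Lemma~\ref{Lem:Code} has a corner at $T$, where its slope drops by about $n/(8T^3)$.
The error term can only round off this corner over a time of order $T^2/\sqrt n$.
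This forces a large negative second derivative, and large higher derivatives of both signs.

\begin{theorem}\label{Thm:Lower}
Let $k=2$ and $\varepsilon=1$, or let $k\ge3$ and $\varepsilon\in\{-1,1\}$.
If $C_k\le T\le c_k\sqrt n$, then there are a mixture of the form~\eqref{Eq:Mixt} and a time $t\in[T/2,2T]$ such that
$$\varepsilon\,(-1)^kI^{(k)}(t)\le-c_k\,\frac{n^{(k+1)/2}}{T^{2k+1}}+C_k\,\frac n{T^{k+1}}.$$
\end{theorem}

The first term matches the error bound in Theorem~\ref{Thm:SubG}.
It exceeds $n/T^{k+1}$, the Gaussian scale for mutual information, until $T$ is of order $n^{(k-1)/(2k)}$.
It exceeds $n/T^k$, the Gaussian scale for entropy, until $T$ is of order $n^{(k-1)/(2k+2)}$.
This gives the lower bounds in Theorem~\ref{Thm:Main}.

\section{Discussion and future work}

We have seen that dimension does delay the convexity of mutual information for sub-Gaussian initial distributions, by a factor of order $n^{1/4}$ in the worst case.
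The exponents for higher derivatives, of both mutual information and entropy, increase to $1/2$.
Hence any fixed number of derivatives have their Gaussian signs after a time of order $\sigma^2\sqrt n$.

Our constants depend on $k$, so the results do not assert complete monotonicity on any interval.
It would be useful to know the optimal growth of $C_k$, and whether $T_2^I(n)/n^{1/4}$ converges.

Another direction is to look for assumptions, weaker than log-concavity, that remove the dependence on dimension.
We do not know whether mutual information is convex after a universal multiple of the Poincar\'e or log-Sobolev constant of $X_0$.

Finally, the proof of Theorem~\ref{Thm:Key} rests on gradient bounds and tensorization.
Both are available for Fokker--Planck flows with convex potentials, where one may look for a similar estimate.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{Lem:Smooth}}

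Differentiating the heat kernel shows that there are polynomials $q_j$ with
$$\frac{\partial_t^j\rho_t}{\rho_t}(X_t)=t^{-j}\,\E[q_j(\|Z\|^2)\,|\,X_t].$$
So these ratios have moments of all orders, bounded locally uniformly in $t$.
By Jensen's inequality,
$$-\frac{\E\|y-X_0\|^2}{2t}\le\log\rho_t(y)+\frac n2\log(2\pi t)\le0.$$
Now $\partial_t^k(\rho_t\log\rho_t)$ equals $(\partial_t^k\rho_t)(1+\log\rho_t)$ plus $\rho_t$ times a polynomial in the ratios above.
The first term has $L^1(dy)$ norm at most $t^{-k}\E[|q_k(\|Z\|^2)|(1+|\log\rho_t(X_t)|)]$.
Hence for every $k$, the $L^1(dy)$ norm of $\partial_t^k(\rho_t\log\rho_t)$ is locally bounded in $t$.
By Fubini's theorem, $H$ is smooth, and by~\eqref{Eq:HI} so is $I$. \qed

\subsection{Proof of Theorem~\ref{Thm:Key}}
\label{App:Key}

We first rescale the flow.
Let $X$ be a random vector with finite second moment, not necessarily centered, and let $\gamma=\N(0,I_n)$.
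For $s>0$, the vector $Y_s=\sqrt sX+Z$ has density
$$L_s(y)=\E\,e^{\ell_s(X,y)},\qquad \ell_s(x,y)=\sqrt s\,\langle x,y\rangle-\frac s2\|x\|^2,$$
with respect to $\gamma$.
Define
$$m_s=\E[X\,|\,Y_s],\qquad \Gamma_s=\|\nabla\log L_s(Y_s)\|=\sqrt s\,\|m_s\|,\qquad D(s)=\int L_s\log L_s\,d\gamma.$$
Since $I(X;Y_s)=\E[\ell_s(X,Y_s)-\log L_s(Y_s)]$, the relation~\eqref{Eq:IMMSE} gives
\begin{equation}\label{Eq:D}
D(s)=\frac s2\,\E\|X\|^2-I(X;Y_s)=\frac12\int_0^s\E\|m_u\|^2\,du.
\end{equation}
For $s<u$, the output $Y_s$ can be generated from $Y_u$ by scaling and adding independent noise.
So by Jensen's inequality, $\E[\Gamma_s^p]$ is nondecreasing in $s$ for every $p\ge1$.

Write $\partial=2s\frac{\partial}{\partial s}$.
For a vector field $w$, let $\delta w=\langle y,w\rangle-\Div w$, so that $\delta$ is the adjoint of $\nabla$ in $L^2(\gamma)$.
For $a\in(0,1)$ and $b=\sqrt{1-a^2}$, let
$$Pf(y)=\int f(ay+b\xi)\,d\gamma(\xi).$$
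The identities $\partial L_s=\delta\nabla L_s$ and $PL_s=L_{a^2s}$ can be checked on each exponential $e^{\ell_s(x,\cdot)}$.
Since $\partial$ commutes with dilations of $s$, they give
\begin{equation}\label{Eq:Comm}
\partial^{j+1}L_s=\delta\nabla\partial^jL_s,\qquad P(\partial^jL)_s=(\partial^jL)_{a^2s}.
\end{equation}

Until the last step we assume $X$ is bounded.
Then $\nabla\log L_s$ is bounded, and every derivative of $L_s$ in $(s,y)$ is at most $L_s$ times a polynomial in $\|y\|$, locally uniformly in $s$.
This justifies all differentiations under the integral and integrations by parts below.

For a positive probability density $L$ with respect to $\gamma$, and a function or vector field $f$, set
$$[f]_{p,L}=\Big(\int\|f/L\|^p\,L\,d\gamma\Big)^{1/p}.$$

\begin{lemma}\label{Lem:Smoothing}
Let $L$, $f$, and $w$ be smooth, with $\nabla\log L$ bounded.
Assume $f$, $w$, and their first derivatives grow at most exponentially.
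Then for $p\ge1$, $r\ge2$, and $1\le j\le r-1$,
\begin{align}
[Pf]_{p,PL}&\le[f]_{p,L},\label{Eq:Contr}\\
[P\delta w]_{p,PL}&\le\frac ab\sqrt p\;[w]_{p,L},\label{Eq:Div}\\
[\nabla Pf]_{\frac r{j+1},PL}&\le\frac ab\big(\sqrt r+[\nabla L]_{r,L}\big)\,[f]_{\frac rj,L}.\label{Eq:Grad}
\end{align}
\end{lemma}

\begin{proof}
Let $V\sim L\,d\gamma$ and $\eta\sim\gamma$ be independent, and put
$$Y=aV+b\eta,\qquad\xi=bV-a\eta.$$
This change of variables is orthogonal, with inverse $V=aY+b\xi$ and $\eta=bY-a\xi$.
So $(Y,\xi)$ has density $L(ay+b\xi)$ with respect to $\gamma\otimes\gamma$.
In particular, $Y$ has density $PL$, and
$$\frac{Pf}{PL}(Y)=\E\Big[\frac fL(V)\,\Big|\,Y\Big].$$
Jensen's inequality gives~\eqref{Eq:Contr}.

Next, integration by parts in $\xi$ gives $P(\Div w)(y)=\frac1b\int\langle\xi,w(ay+b\xi)\rangle\,d\gamma(\xi)$.
Since $ay+b\xi-\frac1b\xi=\frac ab(by-a\xi)$, we obtain
$$\frac{P\delta w}{PL}(Y)=\frac ab\,\E\Big[\Big\langle\eta,\frac wL(V)\Big\rangle\,\Big|\,Y\Big].$$
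Given $V$, the inner product is a centered one-dimensional Gaussian with standard deviation $\|(w/L)(V)\|$.
A standard Gaussian has $L^p$ norm at most $\sqrt p$, so Jensen's inequality gives~\eqref{Eq:Div}.

Finally, fix $y$ and a unit vector $e$.
Integration by parts in $\xi$ gives
\begin{equation}\label{Eq:Bismut}
\frac{\langle e,\nabla Pf(y)\rangle}{PL(y)}=\frac ab\,\E\Big[\langle e,\xi\rangle\frac fL(V)\,\Big|\,Y=y\Big].
\end{equation}
Write $\zeta=\langle e,\xi\rangle$, and set
$$x=\E[|\zeta|^r\,|\,Y=y]^{1/r},\qquad g(y)=\E[\|\nabla\log L(V)\|^r\,|\,Y=y]^{1/r}.$$
One more integration by parts, followed by H\"older's inequality, gives
$$x^r=\E\big[(r-1)|\zeta|^{r-2}+b\,|\zeta|^{r-2}\zeta\,\langle e,\nabla\log L(V)\rangle\,\big|\,Y=y\big]\le(r-1)x^{r-2}+x^{r-1}g(y).$$
Hence $x\le\sqrt r+g(y)$, uniformly in $e$.
Since $\frac1r+\frac jr\le1$, we may apply H\"older's inequality in~\eqref{Eq:Bismut} and then maximize over $e$:
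$$\frac{\|\nabla Pf(y)\|}{PL(y)}\le\frac ab\big(\sqrt r+g(y)\big)\,\E\Big[\Big|\frac fL(V)\Big|^{r/j}\,\Big|\,Y=y\Big]^{j/r}.$$
H\"older's inequality over $Y$ now gives~\eqref{Eq:Grad}, because $\E[g(Y)^r]=[\nabla L]_{r,L}^r$.
\end{proof}

\begin{lemma}\label{Lem:Rough}
If $X$ is bounded and $k\ge1$, then $|\partial^kD(s)|\le C_k(1+\E[\Gamma_{3s/2}^{k+1}])$.
\end{lemma}

\begin{proof}
Let $r=k+1$ and $\Lambda=1+\E[\Gamma_{3s/2}^r]^{1/r}$.
Choose $a^2=(2/3)^{1/(2k)}$ and $u_i=\frac32sa^{2i}$, so that $u_0=\frac32s$ and $u_{2k}=s$.
The ratio $a/b$ depends only on $k$.
For a family $f_u$, abbreviate $[f_{u_i}]_{p,L_{u_i}}$ to $[f]_{p,i}$.
By monotonicity, $[\nabla L]_{r,i}\le\Lambda$ for all $i\ge0$.

By~\eqref{Eq:Comm} and~\eqref{Eq:Div}, we have $[\partial L]_{r,2}\le C_k[\nabla L]_{r,1}\le C_k\Lambda$.
For $1\le j\le k-1$, applying~\eqref{Eq:Div} and then~\eqref{Eq:Grad} gives
$$[\partial^{j+1}L]_{\frac r{j+1},\,2j+2}\le C_k\,[\nabla\partial^jL]_{\frac r{j+1},\,2j+1}\le C_k\Lambda\,[\partial^jL]_{\frac rj,\,2j}.$$
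Let $S_j=(\partial^jL_s)/L_s$, with $S_0=1$.
By induction, and by~\eqref{Eq:Contr} for the remaining steps down to $u_{2k}=s$,
\begin{equation}\label{Eq:Score}
\E\big[|S_j(Y_s)|^{r/j}\big]^{j/r}\le C_k\Lambda^j,\qquad1\le j\le k.
\end{equation}

Since $\partial S_j=S_{j+1}-S_1S_j$, induction on $k$ shows that
$$\partial^k(L_s\log L_s)=(\partial^kL_s)(1+\log L_s)+L_s\,Q_k(S_1,\dots,S_{k-1}).$$
Here $Q_1=0$, and $Q_k$ is a polynomial depending only on $k$, whose monomials $S_{j_1}\cdots S_{j_q}$ all satisfy $j_1+\dots+j_q=k$.
The operator $\delta\nabla$ is symmetric in $L^2(\gamma)$, and
$$\delta\nabla(1+\log L_s)=S_1+\|\nabla\log L_s\|^2.$$
Writing $\partial^kL_s=\delta\nabla\partial^{k-1}L_s$ and integrating, we get
$$\partial^kD(s)=\E\big[S_{k-1}\Gamma_s^2+S_{k-1}S_1+Q_k(S_1,\dots,S_{k-1})\big],$$
where each $S_j$ is evaluated at $Y_s$.
We now use~\eqref{Eq:Score} and H\"older's inequality.
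The first term is at most $C_k\Lambda^{k+1}$ in absolute value, since $\frac{k-1}r+\frac2r=1$.
The other terms are at most $C_k\Lambda^k$, since $\frac kr<1$.
\end{proof}

Because the constant in Lemma~\ref{Lem:Rough} does not depend on dimension, we can remove the additive term by taking tensor powers.

\begin{lemma}\label{Lem:Tensor}
If $X$ is bounded and $k\ge1$, then $|\partial^kD(s)|\le C_k\,\E[\Gamma_{3s/2}^2+\Gamma_{3s/2}^{k+1}]$.
\end{lemma}

\begin{proof}
Let $\Theta$ be the expectation on the right.
Apply Lemma~\ref{Lem:Rough} to the vector in $\R^{nN}$ formed by $N$ independent copies of $X$.
This multiplies $D$ by $N$, and replaces $\Gamma_{3s/2}^2$ by a sum of $N$ independent copies.
Rosenthal's inequality~\cite{Ros70} states that independent nonnegative random variables $U_i$ satisfy, for $q\ge1$,
$$\E\Big[\Big(\sum_iU_i\Big)^q\Big]\le C_q\bigg(\Big(\sum_i\E U_i\Big)^q+\sum_i\E[U_i^q]\bigg).$$
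With $q=(k+1)/2$ we obtain
$$N\,|\partial^kD(s)|\le C_k\big(1+(N\Theta)^q+N\Theta\big).$$
If $0<\Theta<1$, take $N=\lfloor1/\Theta\rfloor$, so that $N\Theta\le1$ and $1/N\le2\Theta$.
If $\Theta=0$, let $N\to\infty$.
If $\Theta\ge1$, the claim follows directly from Lemma~\ref{Lem:Rough}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Key}]
Take $X=X_0-\E X_0$ and $X^R=X\one\{\|X\|\le R\}$, and use a superscript $R$ for quantities built from $X^R$ with the same $Z$.
For fixed $u$ and $y$, the functions $e^{\ell_u(x,y)}$ and $xe^{\ell_u(x,y)}$ are bounded in $x$.
Also, $Y_u^R=Y_u$ once $R\ge\|X\|$.
Hence $m_u^R\to m_u$ almost surely as $R\to\infty$.
The variables $\|m_u^R\|^{k+1}\le\E[\|X\|^{k+1}\,|\,Y_u^R]$ are uniformly integrable, so the moments of orders $2$ and $k+1$ converge.
By~\eqref{Eq:D}, $D^R\to D$ pointwise.

By Lemma~\ref{Lem:Tensor} and monotonicity, $|\partial^kD^R|\le C_k\E[(\Gamma^R_{2s})^2+(\Gamma^R_{2s})^{k+1}]$ on all of $(0,\frac43s)$.
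The same bound holds for $k$-th order difference quotients in the variable $\frac12\log s$.
We let $R\to\infty$ and then let the step size tend to zero, using Lemma~\ref{Lem:Smooth}.
This gives
\begin{equation}\label{Eq:KeyS}
|\partial^kD(s)|\le C_k\,\E[\Gamma_{2s}^2+\Gamma_{2s}^{k+1}].
\end{equation}

Now put $s=1/t$.
Then $D(s)=\frac{M_2}{2t}-I(t)$, $\Gamma_{2s}=G_{t/2}$, and $\partial=-2t\frac d{dt}$.
The operator $t^k\frac{d^k}{dt^k}$ is a linear combination of $\partial,\dots,\partial^k$.
We apply~\eqref{Eq:KeyS} at each order $1\le j\le k$, and use $x^{j+1}\le x^2+x^{k+1}$ for $x\ge0$.
\end{proof}

\subsection{Proof of Corollary~\ref{Cor:Moment}}

We keep the notation of Appendix~\ref{App:Key}, with $X=X_0-\E X_0$.
Let $\mu$ be the law of $X$.
The conditional law of $X$ given $Y_s=y$ has density $p_y(x)=e^{\ell_s(x,y)}/L_s(y)$ with respect to $\mu$.
The following is a localized form of the standard entropy bound for a shift of the mean; compare~\cite{BG99}.

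\begin{lemma}\label{Lem:Mean}
Let $U=U(X)$ be centered and $1$-sub-Gaussian, and let $B\subset\R^n$ be a Borel set.
Then
\begin{equation}\label{Eq:Local}
\frac12\big\|\E[U\one_B(X)\,|\,Y_s]\big\|^2\le\E\big[\one_B(X)\log p_{Y_s}(X)+\one_{B^c}(X)\,\big|\,Y_s\big].
\end{equation}
Consequently, if $U=U(X)$ is $\sigma^2$-sub-Gaussian, then
\begin{equation}\label{Eq:Mean}
\E\|\E[U\,|\,Y_s]-\E U\|^2\le\sigma^2sM_2.
\end{equation}
\end{lemma}

\begin{proof}
Fix $y$.
Let $\lambda=\E[U\one_B(X)\,|\,Y_s=y]$ and $\psi=\langle\lambda,U\rangle-\frac12\|\lambda\|^2$.
Then $\int e^\psi d\mu\le1$ and $\int_Bp_y\psi\,d\mu\ge\frac12\|\lambda\|^2$.
Integrating Young's inequality $p_y\psi\le p_y\log p_y-p_y+e^\psi$ over $B$ gives~\eqref{Eq:Local}.
For~\eqref{Eq:Mean}, apply this to $(U-\E U)/\sigma$ with $B=\R^n$ and take expectations.
The right-hand side becomes $I(X;Y_s)$, which is at most $sM_2/2$ by~\eqref{Eq:D}.
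\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Moment}]
Let $\tau=(M_{k+1}/M_2)^{2/(k-1)}$ and $s=2/t$, and assume $\tau s\le1$.
Set $K=(\tau s)^{-1/4}\ge1$ and $U=X\one\{\|X\|\le K\sqrt\tau\}$.
By Hoeffding's lemma, $U$ is $K^2\tau$-sub-Gaussian.
Also,
$$\E\|X-U\|^2\le\frac{M_{k+1}}{(K\sqrt\tau)^{k-1}}=M_2K^{1-k}.$$
We write $m_s$ as the sum of the centered conditional means of $U$ and $X-U$.
Then~\eqref{Eq:Mean} gives
$$\E\|m_s\|^2\le2M_2(K^2\tau s+K^{1-k})\le4M_2(\tau s)^{1/4}.$$
By Jensen's inequality, $\E[\Gamma_s^{k+1}]\le s^{(k+1)/2}M_{k+1}=sM_2(\tau s)^{(k-1)/2}$.
Since $\Gamma_s=G_{t/2}$, the error in Theorem~\ref{Thm:Key} is at most $C_k(\tau/t)^{1/4}M_2/t^{k+1}$.
This is smaller than the main term once $t/\tau$ exceeds a constant depending on $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:SubG}}

By scaling we may take $\sigma=1$, so that $M_2\le n$.

\begin{lemma}\label{Lem:High}
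If $X$ is centered and $1$-sub-Gaussian, $k\ge2$, and $s\le\frac1{16}$, then
$$\E\|m_s\|^{2k}\le C_kM_2\,(1+s^kn^{k-1}).$$
\end{lemma}

\begin{proof}
Let $B=\{x:\|x\|^2\le4n\}$, so that $\mu(B^c)\le M_2/(4n)$.
We split $m_s=m'+m''$, where $m'=\E[X\one_B(X)\,|\,Y_s]$.
Since $X$ is centered, Jensen's inequality gives $L_s\ge e^{-sM_2/2}$, and so
\begin{equation}\label{Eq:Post}
\log p_y(x)\le\ell_s(x,y)+\frac{sM_2}2.
\end{equation}

We begin with $m'$.
Note that $\ell_s(X,Y_s)=\frac s2\|X\|^2+\sqrt s\langle X,Z\rangle$.
We insert~\eqref{Eq:Post} in~\eqref{Eq:Local}, raise both sides to the power $k$, and apply Jensen's inequality.
Integrating over $Z$ gives
$$\E\|m'\|^{2k}\le C_k\Big(\E\big[\one_B(X)\big((s\|X\|^2)^k+(s\|X\|^2)^{k/2}\big)\big]+(sM_2)^k+\mu(B^c)\Big).$$
We have $z^{k/2}\le z+z^k$ for $z\ge0$, and $\|x\|^{2k}\le(4n)^{k-1}\|x\|^2$ on $B$.
Together with $M_2\le n$, this shows that the right-hand side is at most $C_kM_2(1+s^kn^{k-1})$.

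For $m''$, let $X'$ be a conditionally independent copy of $X$ given $Y_s$.
By Jensen's inequality and the symmetry between $X$ and $X'$,
\begin{align*}
\E\|m''\|^{2k}&\le\E\big[\|X\|^k\|X'\|^k\one_{B^c}(X)\one_{B^c}(X')\big]\\
&\le2\,\E\big[\one_{B^c}(X)\,\|X'\|^{2k}\one\{\|X'\|\ge\|X\|\}\big].
\end{align*}
Fix $x\in B^c$.
By~\eqref{Eq:Post} and the identity $\E\,e^{\ell_s(x',\sqrt sx+Z)}=e^{s\langle x,x'\rangle}$,
\begin{align*}
\E\big[\|X'\|^{2k}\one\{\|X'\|\ge\|x\|\}\,\big|\,X=x\big]
&\le e^{sM_2/2}\int_{\|x'\|\ge\|x\|}\|x'\|^{2k}e^{s\langle x,x'\rangle}\,d\mu(x')\\
&\le C_k\,e^{n/32}\int_{B^c}e^{\|x'\|^2/8}\,d\mu(x')\\
&\le C_k\,e^{n/32-n/2}\,\E\,e^{\|X\|^2/4}.
\end{align*}
The sub-Gaussian property gives $\E\,e^{\|X\|^2/4}=\E\,e^{\langle X,Z\rangle/\sqrt2}\le\E\,e^{\|Z\|^2/4}=2^{n/2}$.
Since $\frac1{32}+\frac{\log2}2<\frac12$, the last display is at most $C_k$.
Therefore $\E\|m''\|^{2k}\le C_k\mu(B^c)\le C_kM_2$.
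\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:SubG}]
Let $s=2/t\le\frac1{16}$, so that $G_{t/2}=\Gamma_s$.
By~\eqref{Eq:Mean} with $U=X$, we have $\E[\Gamma_s^2]\le s^2M_2$.
By Cauchy--Schwarz and Lemma~\ref{Lem:High},
$$\E[\Gamma_s^{k+1}]\le\big(\E[\Gamma_s^2]\,\E[\Gamma_s^{2k}]\big)^{1/2}\le C_kM_2\big(s^{1+k/2}+s^{k+1}n^{(k-1)/2}\big)\le C_ks^2M_2\big(1+(s\sqrt n)^{k-1}\big).$$
The claim follows from Theorem~\ref{Thm:Key}.
\end{proof}

\subsection{Proof of Lemma~\ref{Lem:Code}}

Let $q_b$ be the density of $\N(0,t+b)$ for $b\in\{0,1\}$, and let $q=\frac12(q_0+q_1)$.
Let $\beta$ be a uniform bit with output $Y\sim q_\beta$.
The information density $\iota=\log(q_\beta/q)(Y)$ has mean $\kappa(t)$.
Since $q$ lies between $q_0$ and $q_1$,
\begin{equation}\label{Eq:LLR}
|\iota|\le\Big|\log\frac{q_1}{q_0}(Y)\Big|\le\frac1{2t}\Big(1+\frac{Y^2}{t+1}\Big).
\end{equation}
The right-hand side has second moment at most $\frac6{4t^2}$.

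For a word $b_j$, let $q_{b_j}$ be the product density of the output.
Then $F(t)\le\log N$.
Also, $F(t)$ is at most the average over $j$ of the relative entropy of $q_{b_j}$ with respect to $q^{\otimes n}$.
Averaging over codebooks gives $\bar F(t)\le n\kappa(t)$.

For the lower bound, draw the codebook uniformly at random, and let $\mathbf Y\sim q_{b_1}$.
Then $\iota_n=\log(q_{b_1}/q^{\otimes n})(\mathbf Y)$ is a sum of $n$ independent copies of $\iota$.
For $j\ge2$, the conditional mean of $q_{b_j}(\mathbf Y)$ given $(b_1,\mathbf Y)$ is $q^{\otimes n}(\mathbf Y)$.
By symmetry and Jensen's inequality,
\begin{align*}
\bar F(t)=-\E\log\bigg(\frac1N\sum_{j=1}^N\frac{q_{b_j}(\mathbf Y)}{q_{b_1}(\mathbf Y)}\bigg)
&\ge-\E\log\Big(\frac1N+e^{-\iota_n}\Big)\\
&\ge\E\min\{\log N,\iota_n\}-\log2\\
&\ge\min\{\log N,n\kappa(t)\}-\sqrt{\Var(\iota_n)}-\log2.
\end{align*}
By~\eqref{Eq:LLR}, $\sqrt{\Var(\iota_n)}\le2\sqrt n/t$.

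To compute $\kappa'$, write $Y=U+\sqrt tZ_1$ and $U=\beta Z_2$, where $Z_1,Z_2\sim\N(0,1)$ and $\beta$ are independent.
Then $\kappa(t)=I(U;Y)-I(U;Y\,|\,\beta)$ and $\E[U\,|\,Y,\beta]=\beta Y/(1+t)$.
By~\eqref{Eq:IMMSE} and the law of total variance,
$$\kappa'(t)=-\frac{\E[Y^2\Var(\beta\,|\,Y)]}{2t^2(1+t)^2}.$$
As $t\to\infty$, we have $Y/\sqrt t\to Z_1$ in $L^2$.
By~\eqref{Eq:LLR}, the bounded variable $\Var(\beta\,|\,Y)$ tends to $\frac14$ in probability.
Hence $t^3\kappa'(t)\to-\frac18$. \qed

\subsection{Proof of Theorem~\ref{Thm:Lower}}

We detect the corner with a nonnegative test function.
Fix a smooth $\chi\ge0$ that is supported in $[-1,1]$ and equal to $1$ near $0$.
Let $\varphi=\chi$ if $k=2$, and let
$$\varphi(x)=\chi(x)\Big(1+\frac{\varepsilon x^{k-2}}{(k-2)!}\Big)\qquad\text{if }k\ge3.$$
Then $\varphi\ge0$, and with $x_+=\max\{x,0\}$,
\begin{equation}\label{Eq:Test}
\int\varphi^{(k)}(x)\,dx=0,\qquad\int x_+\,\varphi^{(k)}(x)\,dx=\varphi^{(k-2)}(0)=\varepsilon.
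\end{equation}

For a constant $K\ge1$ to be chosen, set
$$N=\lceil e^{n\kappa(T)}\rceil,\qquad h=\frac{KT^2}{\sqrt n},\qquad A=\frac{nh}{8T^3}=\frac{K\sqrt n}{8T}.$$
Assume $h\le T/2$, which implies $T\le\sqrt n$.
We have $0\le\log N-n\kappa(T)\le\log2$, and $\kappa$ is decreasing.
So by Lemma~\ref{Lem:Code}, for $|x|\le1$,
$$\big|\bar F(T+hx)-n\kappa(T+hx_+)\big|\le\frac{4\sqrt n}T+2\log2\le\frac{6\sqrt n}T=\frac{48A}K.$$
By the mean value theorem,
$$\bar F(T+hx)=n\kappa(T)-A\big(x_++e(x)\big),\qquad|e(x)|\le\frac{48}K+\sup_{T\le t\le T+h}|8T^3\kappa'(t)+1|.$$
By Lemma~\ref{Lem:Code}, the supremum is small when $T$ is large and $h/T=KT/\sqrt n$ is small.
We first choose $K$ large, and then the constants in the hypothesis $C_k\le T\le c_k\sqrt n$, so that $h\le T/2$ and
$$\sup_{|x|\le1}|e(x)|\int|\varphi^{(k)}(x)|\,dx\le\frac12.$$
All these choices depend only on $k$.
Integrating by parts $k$ times and using~\eqref{Eq:Test}, we get
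$$h^k\int\varepsilon(-1)^k\bar F^{(k)}(T+hx)\,\varphi(x)\,dx=\varepsilon\int\bar F(T+hx)\,\varphi^{(k)}(x)\,dx\le-\frac A2.$$
Now $\varphi\ge0$, and $\bar F$ is an average over finitely many codebooks.
So there are a codebook and a time $t\in[T-h,T+h]$ with
$$\varepsilon(-1)^kF^{(k)}(t)\le-\frac A{2h^k\int\varphi}\le-c_k\,\frac{n^{(k+1)/2}}{T^{2k+1}}.$$
By Example~\ref{Ex:Gauss}, the $k$-th derivative of the other term in~\eqref{Eq:Chain} is at most $k!\,n/(2t^{k+1})$ in absolute value.
Since $t\ge T/2$, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{Thm:Main}}

By~\eqref{Eq:HI},
\begin{equation}\label{Eq:HIk}
(-1)^{k-1}H^{(k)}(t)=\frac{(k-1)!\,n}{2t^k}-(-1)^kI^{(k)}(t).
\end{equation}

For the upper bounds, let $X_0$ be $1$-sub-Gaussian and $t\ge32$.
By Theorem~\ref{Thm:SubG},
$$(-1)^kI^{(k)}(t)\ge\frac{M_2}{t^{k+1}}\bigg(\frac{k!}2-\frac{C_k}t-\frac{C_kn^{(k-1)/2}}{t^k}\bigg).$$
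This is nonnegative once $t\ge C_kn^{(k-1)/(2k)}$ with a large enough constant.
By Theorem~\ref{Thm:SubG}, the identity~\eqref{Eq:HIk}, and $M_2\le n$,
$$(-1)^{k-1}H^{(k)}(t)\ge\frac n{t^k}\bigg(\frac{(k-1)!}2-\frac{C_k}t-\frac{C_kn^{(k-1)/2}}{t^{k+1}}\bigg).$$
This is positive once $t\ge C_kn^{(k-1)/(2k+2)}$ with a large enough constant.

For the lower bounds, let $\theta>0$ be a small constant depending on $k$.
First take $T=\theta n^{(k-1)/(2k)}$.
The exponent lies strictly between $0$ and $\frac12$, so Theorem~\ref{Thm:Lower} applies for $n\ge n_k$.
With $\varepsilon=1$, it gives a $1$-sub-Gaussian $X_0$ and a time $t\ge T/2$ with
$$(-1)^kI^{(k)}(t)\le\frac n{T^{k+1}}\big(C_k-c_k\theta^{-k}\big)<0.$$
Next let $k\ge3$ and $T=\theta n^{(k-1)/(2k+2)}$.
For $n\ge n_k$, Theorem~\ref{Thm:Lower} with $\varepsilon=-1$ and the identity~\eqref{Eq:HIk} give a $1$-sub-Gaussian $X_0$ and a time $t\ge T/2$ with
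$$(-1)^{k-1}H^{(k)}(t)\le\frac n{T^k}\big(C_k-c_k\theta^{-k-1}\big)<0.$$
In each case, the worst-case time is at least $T/2$. \qed

\end{document}
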